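\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\K}{\mathcal K}
\newcommand{\ps}{p_{\mathrm s}}
\newcommand{\one}{\mathbf 1}

\title{Critical Horizons in Koopman--Wasserstein Forecasting\\ of Langevin Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Wang and Araki forecast the law of a diffusion from a stationary trajectory of length $M$. They state a mean squared $2$-Wasserstein error of order $M^{-1/2}$ at every fixed horizon $h$ and call this rate optimal. We determine how far it can be improved for Langevin diffusions on $\R^d$ with Lipschitz drift, a spectral gap and log-Sobolev constant $\kappa\ge0$. The initial law is known and has a square-integrable density ratio. For sufficiently smooth potentials the minimax risk is $M^{-\beta+o(1)}$, where, with $\omega=e^{2\kappa h}-1$,
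\[
\beta=\tfrac12\quad(\omega\le2),\qquad
\beta=\tfrac{(\omega+2)^2}{16\omega}\quad(2\le\omega\le6),\qquad
\beta=1-\tfrac2\omega\quad(\omega\ge6).
\]
Thus the exponent $1/2$ is optimal exactly up to the horizon $(\log3)/(2\kappa)$, and no finite horizon gives the parametric exponent. The lower bound holds at every finite smoothness and under continuous observation, provided the bounds defining the class are not too small. The upper bound is attained by one forecast that does not use $\kappa$. We also show that the critical power of the $L^2$ error that controls the squared Wasserstein error is $1+\tanh(\kappa h)$.
\end{abstract}

\section{Introduction}

Many systems are recorded at equilibrium and must be predicted away from it. A population is displaced by a shock, or a molecular ensemble is prepared in an unusual state, and one asks for its distribution some time later. Koopman methods approach this task by dividing the current density by the stationary density $\ps$. They expand the ratio in $L^2(\ps)$ and propagate it with an operator learned from a stationary trajectory \citep{BGH,ZJ}.

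\citet{WA} assess such forecasts in the $2$-Wasserstein distance. For a trajectory of length $M$ and any fixed horizon $h$, their main theorem states $\E W_2^2=O(M^{-1/2})$. The version in their appendix assumes compact support and carries a further truncation term. They describe the rate as minimax optimal but give no lower bound. Their argument bounds $W_2^2$ by the \emph{first} power of an $L^2$ error, whereas near equilibrium a spectral gap gives the second power \citep{Liu}. One might therefore expect the true rate to be $M^{-1}$.

Existing statistical theory does not settle the matter. Minimax results for discretely observed diffusions \citep{GHR,Nickl} concern bounded domains on which $\ps$ is bounded below. Bounds for learned Koopman operators \citep{Kostic,KVR} use losses weighted by the stationary law. \citet{Kim} obtains minimax $W_2$ forecasting rates from unpaired particles, which is a different experiment. Closest to our setting, \citet{XI} bound the $W_2$ error of a spectral sampler for Langevin diffusions by an error inside a validity region plus the mass that leaves it. Theirs is a stability estimate for bounded initial ratios, and it does not identify a minimax rate.

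We show that the answer depends on the horizon. A region of stationary mass below $1/M$ is typically never seen in training, yet an initial law with ratio in $L^2(\ps)$ can give it mass close to $M^{-1/2}$. At short horizons this packet stays isolated, and misplacing it costs its whole mass. Later the tail of the main population overlaps it, and the same mistake can be repaired by moving a larger mass a shorter distance. For sufficiently smooth Langevin diffusions we compute the resulting minimax exponent at every horizon and in every dimension. It has three regimes and is governed by the log-Sobolev constant. A spectral gap alone leaves the exponent at $1/2$ for every fixed $h$.

Several ingredients have precedents. \citet{NWB} showed that Wasserstein rates deteriorate when densities are not bounded below. Laws with a small remote cluster were used by \citet{Goldfeld} and \citet{Block} to slow the convergence of Gaussian-smoothed empirical measures. For the Ornstein--Uhlenbeck process, the subgaussian threshold of \citet{Block} corresponds to our first critical horizon. In their problem the kernel is known, the initial law is sampled, and the rate is parametric beyond the threshold. In ours the dynamics are unknown, and the improvement only begins there. Piecewise exponents of a similar shape arise in sparse mixture detection \citep{DJ}, and truncation under a square-integrable covariate shift appears in \citet{MPW}. Our transport criterion adapts the negative Sobolev comparisons of \citet{Peyre} and \citet{Ledoux17}, using the Hamilton--Jacobi method of \citet{BGL01}. The main new step combines forward and reverse hypercontractivity to find the transport cost of a rare set (Lemma~\ref{lem:rare}).

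Section~\ref{sec:prelim} fixes the setting and Section~\ref{sec:model} states the results. Section~\ref{sec:impl} defines the forecast, and Section~\ref{sec:disc} discusses limitations. Complete proofs are in the appendices. They use no result of \citet{WA}.

\section{Preliminaries}\label{sec:prelim}

\subsection{The 2-Wasserstein Space}

For laws $\mu,\mu'$ on $\R^d$ with finite second moments, $W_2^2(\mu,\mu')$ is the least value of $\E|Y-Y'|^2$ over all couplings $Y\sim\mu$, $Y'\sim\mu'$. Projection onto a coordinate does not increase $W_2$. See \citet{Villani} for background.

\subsection{Stochastic Dynamics and the Koopman Semigroup}

We consider the Langevin diffusion
\begin{equation}\label{eq:sde}
dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dW_t
\end{equation}
on $\R^d$, with $V$ normalized so that $\ps=e^{-V}$ is a probability density. Write $\pi=\ps\,dx$, and let $\|\cdot\|_r$ be the norm of $L^r(\pi)$. The Koopman semigroup $\K^tf(x)=\E[f(X_t)\mid X_0=x]$ is self-adjoint in $L^2(\pi)$, with generator $\mathcal L=\Delta-\nabla V\cdot\nabla$. If $X_0$ has law $\nu=q_0\pi$, then $X_t$ has law
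\[
\mu_t=q_t\pi,\qquad q_t=\K^tq_0 .
\]

\section{Model}\label{sec:model}

\subsection{The Forecasting Problem}

Fix an integer $\alpha\ge2$ and constants $L\ge1$, $Q>1$, $\gamma>0$ and $\kappa\in[0,\gamma]$. Let $\mathcal C$ be the class of pairs $(V,\nu)$ with the following properties.
\begin{enumerate}[label=\textbf{(A\arabic*)},leftmargin=36pt]
\item \textbf{Smoothness.} $V\in C^\alpha(\R^d)$ and $\sup_x|\nabla^jV(x)|\le L$ for $2\le j\le\alpha$, in operator norm. Also $|\nabla V(0)|\le L$ and $\int|x|\,d\pi\le L$.
\item \textbf{Spectral gap.} $\gamma\operatorname{Var}_\pi(f)\le\int|\nabla f|^2d\pi$ for smooth $f$.
\item \textbf{Log-Sobolev inequality.} $\kappa\operatorname{Ent}_\pi(f^2)\le2\int|\nabla f|^2d\pi$ for smooth $f$.
\item \textbf{Initial ratio.} $\nu=q_0\pi$ is a probability measure and $\|q_0\|_2\le Q$.
\end{enumerate}
Condition (A3) is void when $\kappa=0$. Convexity is not required, so multi-well potentials are allowed. Condition (A4) is the natural one for a modal expansion in $L^2(\ps)$.

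The training data are $z_k=X_{k\Delta t}$, $1\le k\le M$, from a stationary solution of \eqref{eq:sde}, with $\Delta t>0$ fixed. A forecast $\widehat\mu_h$ is a probability measure computed from these data and from $\nu$. For a fixed horizon $h>0$, put
\[
\mathcal R_M(h)=\inf_{\widehat\mu_h}\ \sup_{(V,\nu)\in\mathcal C}\ \E\,W_2^2(\widehat\mu_h,\mu_h).
\]
All limits are taken as $M\to\infty$ with the other parameters fixed. Define
\begin{equation}\label{eq:beta}
\omega=e^{2\kappa h}-1,\qquad
\beta=\begin{cases}
1/2,&0\le\omega\le2,\\
(\omega+2)^2/(16\omega),&2\le\omega\le6,\\
1-2/\omega,&\omega\ge6,
\end{cases}
\qquad \zeta=\frac{2\alpha-2}{2\alpha+d}.
\end{equation}

\subsection{Minimax Lower Bound}

\begin{theorem}[Lower Bound at Every Horizon]\label{thm:lower}
There is $L_0=L_0(d,\alpha,\gamma)$ such that, for $L\ge L_0$ and every $h>0$,
\[
\mathcal R_M(h)\ge M^{-\beta-o(1)}.
\]
This remains true if the whole path $(X_t)_{0\le t\le M\Delta t}$ is observed. For each $M$, two convex potentials and one initial law suffice.
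\end{theorem}

The proof is in Appendix~\ref{app:lower}. The two potentials agree up to a level that the training path is unlikely to reach. When $\kappa=\gamma$, one of them can be taken to be the Ornstein--Uhlenbeck potential.

A change of variables carries the example to the compactly supported setting of \citet{WA}, with a diffusion coefficient that vanishes at the endpoints.

\begin{corollary}[Compact State Space]\label{cor:compact}
For every $\varepsilon,\gamma>0$ there is $L'$ with the following property. Consider the reversible diffusions on $(-1,1)$ whose drift and diffusion coefficient are $L'$-Lipschitz, whose stationary density has $C^2$ norm at most $L'$, and whose spectral gap is at least $\gamma$. Let the initial laws satisfy {\rm(A4)}. At every fixed $h>0$, the minimax risk over this class is at least $M^{-1/2-\varepsilon}$ for large $M$.
\end{corollary}

\subsection{Wasserstein Error Bounds}

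The next theorem shows how far the passage from $L^2$ to $W_2$ can be improved. It involves no sampling.

\begin{theorem}[From $L^2$ Error to Wasserstein Error]\label{thm:transport}
Let $0<\lambda<1+\tanh(\kappa h)$. There is $C$ such that, for every $(V,\nu)\in\mathcal C$ and every probability measure $q'\pi$ with $\|q'-q_h\|_2\le1$,
\[
W_2^2(\mu_h,q'\pi)\le C\,\|q'-q_h\|_2^{\lambda}.
\]
If $L\ge L_0$, there is a pair in $\mathcal C$ for which no such inequality holds with $\lambda>1+\tanh(\kappa h)$.
\end{theorem}

For the statistical upper bound we replace this single norm by an estimate that tracks where and when each error is made.

\begin{theorem}[Upper Bound]\label{thm:upper}
For every $h>0$, the forecast of Section~\ref{sec:impl} satisfies
\[
\sup_{(V,\nu)\in\mathcal C}\E\,W_2^2(\widehat\mu_h,\mu_h)\le M^{-\min\{\beta,\zeta\}+o(1)}.
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:upper}.

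\subsection{Main Theorem}

The inequality $\zeta\ge\beta$ is equivalent to $\alpha\ge(2+d\beta)/(2-2\beta)$. Theorems~\ref{thm:lower} and~\ref{thm:upper} therefore give the following.

\begin{theorem}[Minimax Exponent and Critical Horizons]\label{thm:main}
Let $L\ge L_0$ and $\alpha\ge(2+d\beta)/(2-2\beta)$. Then
\[
\lim_{M\to\infty}\frac{-\log\mathcal R_M(h)}{\log M}=\beta .
\]
In particular, the exponent equals $1/2$ if and only if $2\kappa h\le\log3$. It equals $2/3$ at the second transition $2\kappa h=\log7$, and it is less than $1$ for every finite $h$.
\end{theorem}

In the first regime the smoothness requirement is $\alpha\ge2+d/2$. With $\kappa$ fixed, a larger spectral gap does not change the exponent.

\section{Implementation of the Forecast}\label{sec:impl}

\subsection{Stationary Density Estimation}

Let $H$ be a smooth kernel supported in the unit ball, with $\int H=1$ and vanishing moments of orders $1,\dots,\alpha$. Set
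\[
\widehat p_\eta(x)=\frac1{M\eta^d}\sum_{k=1}^MH\Bigl(\frac{x-z_k}{\eta}\Bigr),
\qquad \ell=\log M,\quad D=\ell^2,\quad N=e^{\sqrt\ell}.
\]

\subsection{Algorithm Description}

\begin{enumerate}[label=\emph{Step \arabic*.},leftmargin=42pt]
\item Compute the pilot estimate $\bar p=\widehat p_{\eta_0}$ with $\eta_0=N^{-1/(2\alpha+d)}$. Define the explored region
\[
\Omega=\{x:|x|<D,\ \bar p(x)>N/M\}.
\]
\item For $x\in\Omega$, put $\eta(x)=(M\bar p(x))^{-1/(2\alpha+d)}$ and
\[
\widehat b(x)=\frac{(\nabla\widehat p_\eta)(x)}{\max\{\widehat p_\eta(x),\,\bar p(x)/4\}}\bigg|_{\eta=\eta(x)}.
\]
\item Run $d\widehat X_t=\widehat b(\widehat X_t)\,dt+\sqrt2\,dW_t$ from $\widehat X_0\sim\nu$, killed outside $\Omega$.
\item Let $\widehat\mu_h$ be the law of $\widehat X_h$ given survival on $[0,h]$. If survival has probability zero, return the point mass at $0$.
\end{enumerate}
The fitted semigroup depends only on the data and on $\alpha$. The same fit serves all horizons, initial laws and values of $\kappa$.

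\section{Discussion}\label{sec:disc}

The exponent stated by \citet{WA} is the right one at short horizons, and the obstruction is the part of the initial law that the training path does not see. The Ornstein--Uhlenbeck process in their simulations has $\kappa=1$ after a rescaling of space, and $\Delta t=0.01$. The two transitions of the corresponding class fall near $55$ and $97$ sampling steps.

Our bounds do not match when $\zeta<\beta$, which includes drifts that are only Lipschitz, and we do not claim that $\zeta$ is optimal. The upper bound requires a gradient drift and a known constant diffusion coefficient, while the lower bound applies to any larger model. We do not determine the factor $M^{o(1)}$, nor whether a finite-rank EDMD forecast attains $\beta$. Finally, the least favourable initial law depends on $M$, and a particular initial law may be easier to forecast.

\appendix

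\section{Notation and Standard Results}\label{app:notation}

Constants $c,C$ may depend on $d,\alpha,L,Q,\gamma,\kappa,h,\Delta t,H$ and on the exponents in the statement being proved. They never depend on $M$ or on the member of $\mathcal C$. A quantity is \emph{negligible} if it is $O(M^{-k})$ for every $k$, uniformly over $\mathcal C$. We take $M$ large throughout. Put
\begin{equation}\label{eq:theta}
\theta_*=\min\{1,(\omega-2)_+/4\},\qquad\text{so that}\qquad
\beta=(1+\theta_*)\Bigl(\frac12-\frac{\theta_*}{\omega}\Bigr)\quad\text{if }\omega>0.
\end{equation}
We use the following published results. The first four are stated under (A1)--(A3).
\begin{enumerate}[label=\textbf{(F\arabic*)},leftmargin=36pt]
\item If $1<p\le r$ and $r-1\le e^{2\kappa t}(p-1)$, then $\|\K^tf\|_r\le\|f\|_p$ \citep{Gross}. If $f\ge0$, $r<0<p<1$ and $1-r\le e^{2\kappa t}(1-p)$, then $\|\K^tf\|_r\ge\|f\|_p$ \citep{Borell,Bakry,MOS}. Here $\|f\|_r=(\int f^rd\pi)^{1/r}$ also for $r<1$.
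\item $|\nabla\K^t\phi|\le e^{Lt}\K^t|\nabla\phi|$ for Lipschitz $\phi$, and $\pi(|x|\ge s)\le Ce^{-cs}$ for $s>0$ \citep[Chapters 3 and 4]{BGL14}.
\item For $1\le p<\infty$ and Lipschitz $\phi$, $\|\phi-\int\phi\,d\pi\|_p\le C_p\|\nabla\phi\|_p$. Indeed, a spectral gap and a lower bound on $\nabla^2V$ give Cheeger's inequality \citep{Ledoux04,DPM}, which gives every finite $p$ \citep{BH}.
\item If $|f-\int f\,d\pi|\le B$, then \citep[Theorem 3.3]{Paulin}
\[
\PP\Bigl(\Bigl|\frac1M\sum_kf(z_k)-\int f\,d\pi\Bigr|\ge s\Bigr)\le2\exp\Bigl(-\frac{cMs^2}{\operatorname{Var}_\pi(f)+Bs}\Bigr).
\]
\item A log-concave law on $\R$ with variance $v$ has spectral gap at least $1/(12v)$ \citep{Bobkov}. If $\nabla^2V\succeq\kappa I$, then (A3) holds and the gap is at least $\kappa$. Both inequalities tensorize \citep{BGL14}.
\end{enumerate}

\section{Auxiliary Lemmas}\label{app:lemmas}

A \emph{test function} is a bounded $1$-Lipschitz $\phi$ with $\int\phi\,d\mu_h=0$. We write $[\phi]=(\int|\nabla\phi|^2d\mu_h)^{1/2}$.

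\begin{lemma}[Transport Criterion]\label{lem:dual}
Let $\mu'$ be an absolutely continuous law with finite second moment. Suppose that $\int\phi\,d\mu'\le\delta[\phi]+\delta^2$ for every test function. Then, for all $s\ge1$,
\[
W_2^2(\mu_h,\mu')\le12s\delta^2+4\int_{|x|>s}|x|^2\,d(\mu_h+\mu').
\]
\end{lemma}

\begin{proof}
Let $J(x)=|x|^2/2$ for $|x|\le1$ and $J(x)=|x|-1/2$ otherwise. By Kantorovich duality, the optimal cost for $J$ is the supremum of $\int\psi\,d\mu'-\int\phi\,d\mu_h$ over bounded continuous pairs with $\psi(x)-\phi(y)\le J(x-y)$. Replacing $\phi$ by $\sup_x\{\psi(x)-J(x-\cdot)\}$, we may assume that it is $1$-Lipschitz.

Let $\phi_t(x)=\inf_y\{\phi(y)+|x-y|^2/(2t)\}$, with $\phi_0=\phi$. This function is bounded, $1$-Lipschitz in $x$ and Lipschitz in $t$, and $\partial_t\phi_t=-|\nabla\phi_t|^2/2$ almost everywhere. Since $J\le|\cdot|^2/2$, we have $\psi\le\phi_1$. Put $m_t=(1-t)^2\mu_h+(1-(1-t)^2)\mu'$. Applying the hypothesis to $\phi_t$ minus its mean gives, for almost every $t\in(0,1)$,
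\[
\frac d{dt}\int\phi_t\,dm_t\le2(1-t)\bigl(\delta[\phi_t]+\delta^2\bigr)-\frac{(1-t)^2}2[\phi_t]^2\le2\delta^2+2(1-t)\delta^2 .
\]
Hence the optimal cost is at most $3\delta^2$. Now integrate
\[
|x-y|^2\le4sJ(x-y)+4|x|^2\one_{|x|>s}+4|y|^2\one_{|y|>s}
\]
against an optimal coupling for $J$.
\end{proof}

Call $(\theta,r)\in[0,1]\times(1,2+\omega]$ \emph{admissible} if either $\theta=0$, or $\omega>0$ and
\[
\frac{1+\theta}r+\frac\theta\omega<1 .
\]

\begin{lemma}[Change of Reference Measure]\label{lem:change}
Let $(\theta,r)$ be admissible, let $f\in L^r(\pi)$, and put $\delta^2=\|f\|_r^{1+\theta}$. Then, for every test function $\phi$,
\[
\int|f|^{1+\theta}q_h^{-\theta}\,d\pi\le C\delta^2,\qquad
\int|\phi f|\,d\pi\le C\bigl(\delta[\phi]+\delta^2\bigr).
\]
\end{lemma}

\begin{proof}
Let $r'$ be conjugate to $r$. By (F1), $\|q_h\|_r\le\|q_h\|_{2+\omega}\le Q$. With $\bar\phi=\int\phi\,d\pi$, the centring of $\phi$ gives
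$|\bar\phi|=|\int(\phi-\bar\phi)q_h\,d\pi|\le Q\|\phi-\bar\phi\|_{r'}$. By (F3), therefore,
\begin{equation}\label{eq:pair}
\int|\phi f|\,d\pi\le C\|f\|_r\|\nabla\phi\|_{r'} .
\end{equation}
Since $|\nabla\phi|\le1$ and $\|f\|_1\le\|f\|_r$, this settles the case $\theta=0$.

Let $\theta>0$, and define $w\in(0,\omega)$ by $(1+\theta)/r+\theta/w=1$. Put $p=1-(1+w)/(1+\omega)\in(0,1)$. H\"older's inequality gives
\[
1=\int q_0\,d\pi\le\Bigl(\int q_0^p\,d\pi\Bigr)^{1/(2-p)}\Bigl(\int q_0^2\,d\pi\Bigr)^{(1-p)/(2-p)},
\]
so $\|q_0\|_p\ge Q^{-2/p}$. The reverse inequality in (F1) now yields $\int q_h^{-w}d\pi\le C$. The first claim follows by H\"older's inequality.

For any $F$ with $\|F\|_r\le1$, the first claim gives
\[
\int|\nabla\phi||F|\,d\pi\le
\Bigl(\int|\nabla\phi|^{\frac{1+\theta}\theta}d\mu_h\Bigr)^{\frac\theta{1+\theta}}
\Bigl(\int|F|^{1+\theta}q_h^{-\theta}d\pi\Bigr)^{\frac1{1+\theta}}
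\le C[\phi]^{\frac{2\theta}{1+\theta}},
\]
because $(1+\theta)/\theta\ge2$ and $|\nabla\phi|\le1$. By duality the same bound holds for $\|\nabla\phi\|_{r'}$. With $s=2\theta/(1+\theta)\in(0,1]$, the right side of \eqref{eq:pair} is thus at most $C(\delta[\phi])^s(\delta^2)^{1-s}\le C(\delta[\phi]+\delta^2)$.
\end{proof}

The next lemma is the source of the exponent $\beta$.

\begin{lemma}[Cost of a Rare Set]\label{lem:rare}
Let $0<\beta'<\beta$, and let $X$ solve \eqref{eq:sde} with $X_0\sim\nu$. For every Borel set $A$, every $t\in[0,h]$ and every test function $\phi$,
\begin{align}
\E\bigl[\one_A(X_t)|\nabla\phi(X_h)|\bigr]&\le C\pi(A)^{\beta'/2}[\phi],\label{eq:rare1}\\
\E\bigl[\one_A(X_t)|\phi(X_h)|\bigr]&\le C\bigl(\pi(A)^{\beta'/2}[\phi]+\pi(A)^{\beta'}\bigr).\label{eq:rare2}
\end{align}
The constant does not depend on $A$, $t$ or $\phi$.
\end{lemma}

\begin{proof}
By reversibility, the measure $\PP(X_t\in A,\ X_h\in\cdot\,)$ has density $f=\K^{h-t}(\one_Aq_t)$ with respect to $\pi$, and $0\le f\le q_h$. We show that one of two fixed admissible pairs satisfies
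\begin{equation}\label{eq:goal}
\|f\|_r^{1+\theta}\le Q^2\pi(A)^{\beta'}.
\end{equation}
Then \eqref{eq:rare2} follows from Lemma~\ref{lem:change}. So does \eqref{eq:rare1}, by Cauchy--Schwarz and $f^2/q_h\le f^{1+\theta}q_h^{-\theta}$.

Put $v=e^{2\kappa t}$. By (F1), $\|q_t\|_{1+v}\le Q$, and hence
\begin{equation}\label{eq:holder}
\|\one_Aq_t\|_p\le Q\,\pi(A)^{\frac1p-\frac1{1+v}}\qquad(1\le p\le1+v).
\end{equation}

\emph{Late times: $v/(1+v)\ge\beta$.} Take $\theta=0$ and define $r$ by $1-1/r=\min\{\beta-\beta',1/2\}$. Then $1/r-1/(1+v)\ge\beta'$. Since $\K^{h-t}$ contracts $L^r(\pi)$, \eqref{eq:holder} gives \eqref{eq:goal}.

\emph{Early times: $v/(1+v)<\beta$.} This forces $\beta>1/2$, so $\omega>2$. Take $\theta=\theta_*>0$. By \eqref{eq:theta} we can fix $a\in(\theta/\omega,2\theta/\omega]$ with $(1+\theta)(1/2-a)\ge\beta'$. In particular $a<1/2$. Set
\[
r=1+\frac{(1+\omega)a}{1-a},\qquad p=1+\frac{va}{1-a}.
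\]
Then $r\le2+\omega$ and $p\le1+v$. The function $1/r=(1-a)/(1+\omega a)$ is strictly decreasing in $a$, and equals $(1-\theta/\omega)/(1+\theta)$ at $a=\theta/\omega$. Hence $(\theta,r)$ is admissible. Since $r-1=e^{2\kappa(h-t)}(p-1)$, (F1) gives $\|f\|_r\le\|\one_Aq_t\|_p$. The exponent in \eqref{eq:holder} is
\[
\frac1p-\frac1{1+v}=\frac{v(1-2a)}{(1+v)(1-a+av)} .
\]
This is at least $1/2-a$ exactly when $(v-1)(av-1+a)\le0$. That inequality holds because $v\ge1$ and
\[
\frac v{1+v}<\beta\le1-\frac{2\theta}\omega\le1-a .
\]
Thus $\|f\|_r\le Q\pi(A)^{1/2-a}$, which gives \eqref{eq:goal}.
\end{proof}

\begin{lemma}[Local Drift Error]\label{lem:kde}
We have $\ps\le C$. Outside an event of negligible probability,
\begin{gather}
\{|x|<D,\ \ps\ge2N/M\}\subset\Omega\subset\{|x|<D,\ \ps\ge N/(2M)\},\label{eq:omega}\\
|\widehat b(x)+\nabla V(x)|\le\ell^C\bigl(M\ps(x)\bigr)^{-\zeta/2}\qquad(x\in\Omega).\label{eq:drift}
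\end{gather}
\end{lemma}

\begin{proof}
Taylor's formula gives $V(y)\le V(x)+\nabla V(x)\cdot(y-x)+L|y-x|^2/2$. Integrating $e^{-V(y)}$ yields $\ps(x)(2\pi/L)^{d/2}\le1$.

On $\{|x|\le D+1\}$ we have $|\nabla V|\le3LD$. So for $|x|\le D$ and $|y-x|\le\eta_0\le1/D$, we have $\ps(y)\le C\ps(x)$ and $|\nabla^\alpha\ps(y)|\le CD^\alpha\ps(x)$. Let $j\in\{0,1\}$ and $1/M\le\eta\le\eta_0$. The bias of $\nabla^j\widehat p_\eta(x)$ is at most $CD^\alpha\eta^{\alpha-j}\ps(x)$. This estimator is an average of terms bounded by $C\eta^{-d-j}$, with variance at most $C\ps(x)\eta^{-d-2j}$. By (F4), with probability at least $1-Ce^{-c\ell^2}$,
\begin{equation}\label{eq:kde}
|\nabla^j\widehat p_\eta(x)-\nabla^j\ps(x)|\le\ell^C\eta^{-j}\Bigl(\eta^\alpha\ps(x)+\sqrt{\frac{\ps(x)}{M\eta^d}}+\frac1{M\eta^d}\Bigr).
\end{equation}
The left side is $M^C$-Lipschitz in $(x,\eta)$. The right side exceeds $1/M$ and changes by a bounded factor over distances $M^{-2}$. A union bound over a grid of polynomial size therefore makes \eqref{eq:kde} simultaneous in $(x,\eta)$, outside a negligible event.

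At $\eta=\eta_0$ we have $(N\eta_0^d)^{-1}=\eta_0^{2\alpha}$, and $\ell^C\eta_0\to0$. So \eqref{eq:kde} gives $|\bar p-\ps|\le(\ps+N/M)/10$. This proves \eqref{eq:omega} and shows that $\ps/2\le\bar p\le2\ps$ on $\Omega$.

For $x\in\Omega$, the bandwidth $\eta=\eta(x)$ thus lies in $[1/M,\eta_0]$ and is comparable to $(M\ps(x))^{-1/(2\alpha+d)}$. The right side of \eqref{eq:kde} is then at most $\ell^C\eta^{\alpha-j}\ps(x)$. In particular, the maximum in the definition of $\widehat b$ equals $\widehat p_\eta(x)$. Taking the quotient gives $|\widehat b+\nabla V|\le\ell^C\eta^{\alpha-1}$, which is \eqref{eq:drift}.
\end{proof}

\section{Proof of the Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We first take $d=1$.

\paragraph{Step 1 (two potentials).}
Choose $\Lambda=\Lambda(\gamma)\ge1$ so that the law proportional to $\exp(-\Lambda\sqrt{1+x^2})$ has second moment at most $1/(24\gamma)$. Fix a smooth convex $\psi$ with $\psi=0$ on $(-\infty,0]$ and $\psi'=1$ on $[1,\infty)$. Let
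\[
U_0(x)=\frac\kappa2x^2+\Lambda\sqrt{1+x^2},\qquad U_1(x)=U_0(x)+\psi(x-R),
\]
where $R>0$ solves $U_0(R)=\ell+\sqrt\ell$. Thus $R\sim\sqrt{2\ell/\kappa}$ if $\kappa>0$, and $R\sim\ell/\Lambda$ if $\kappa=0$. In both cases $U_i'\le C\sqrt\ell$ on $[R-1,R+4]$ and $U_i'\ge1/2$ on $[R-1,\infty)$. Let $\pi_i\propto e^{-U_i}dx$. Then
\begin{equation}\label{eq:tail}
\pi_0([R-1/\ell,\infty))\le CM^{-1}e^{-\sqrt\ell}.
\end{equation}
Comparing normalizing constants, $\pi_1\le2\pi_0$ everywhere and $\pi_1\ge\pi_0$ on $(-\infty,R]$.

The factor $e^{-\kappa x^2/2}$ decreases in $|x|$, so it cannot increase the second moment. Both laws therefore have variance at most $1/(12\gamma)$. Since $U_i''\ge\kappa$, (F5) gives (A2) and (A3). Condition (A1) holds for $L\ge L_0$, because $\kappa\le\gamma$. If $\kappa=\gamma$, (F5) allows us to take $\Lambda=0$ instead, and the rest of the proof is unchanged.

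\paragraph{Step 2 (the training data).}
Let $P_i$ be the law of the stationary path on $[0,M\Delta t]$ under $U_i$, and let $\tau$ be the hitting time of $[R,\infty)$. The drifts agree below $R$, and $\pi_1\ge\pi_0$ there. Hence $P_1\ge P_0$ as measures on $\{\tau>M\Delta t\}$.

Let $\chi:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. Put $F(x)=\chi(\ell(x-R))$. Under $U_0$ we have $|\mathcal LF|\le C\ell^2\one_{[R-1/\ell,R]}$. Dynkin's formula, stationarity and \eqref{eq:tail} give
\[
P_0(\tau\le M\Delta t)\le\int F\,d\pi_0+M\Delta t\int|\mathcal LF|\,d\pi_0\le C\ell^2e^{-\sqrt\ell}.
\]
Consequently $\int dP_0\wedge dP_1\ge1/2$.

\paragraph{Step 3 (the initial law).}
Fix $B$ with $\pi_0([-B,B])>Q^{-2}$, and let $\nu_B$ be $\pi_0$ conditioned on $[-B,B]$. Put
\[
\nu=(1-m)\nu_B+m\operatorname{Unif}[R+2,R+3],\qquad m=\ell^{-1}e^{-U_1(R+3)/2}=M^{-1/2+o(1)}.
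\]
For $i=0,1$ we have $\int(d\nu/d\pi_i)^2d\pi_i\le1/\pi_0([-B,B])+C\ell^{-2}\le Q^2$. Both pairs therefore belong to $\mathcal C$.

\paragraph{Step 4 (coupling).}
Let $X^0,X^1$ follow $U_0,U_1$, with the same Brownian motion and the same starting point $X_0\sim\nu$. The difference $G=X^0-X^1$ satisfies $G_t'=-c_tG_t+\psi'(X^1_t-R)$ with $0\le c_t\le L$. Therefore
\begin{equation}\label{eq:gap}
0\le e^{-Lh}\int_0^h\psi'(X^1_t-R)\,dt\le G_h\le h .
\end{equation}
Put $\rho=e^{-\kappa h}$ and $\xi=\sqrt2\int_0^he^{-\kappa(h-t)}dW_t$. The variance $\sigma^2$ of $\xi$ satisfies $\kappa\sigma^2=1-\rho^2$. Variation of constants gives
\begin{equation}\label{eq:ou}
|X^i_h-\rho X_0-\xi|\le C_0:=(\Lambda+1)h .
\end{equation}

Let $\theta=\theta_*$ and $y=(1+\theta)\rho R$, and let $\xi'$ be the part of the integral $\xi$ over $[1/\ell,h]$. Let $\mathcal A$ be the intersection of the three independent events
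\[
X_0\in[R+2,R+3],\qquad\sup_{t\le1/\ell}|W_t|\le\tfrac14,\qquad\xi'-\theta\rho R-C_0\in[1,2].
\]
The drift is $O(\sqrt\ell)$ on $[R+1,R+4]$, so on $\mathcal A$ the process $X^1$ stays in this interval until time $1/\ell$. Integration by parts gives $|\xi-\xi'|\le1$ on $\mathcal A$. By \eqref{eq:gap} and \eqref{eq:ou},
\begin{equation}\label{eq:sep}
y\le X^1_h\le X^0_h\le y+C\quad\text{and}\quad X^0_h-X^1_h\ge c/\ell\qquad\text{on }\mathcal A .
\end{equation}

If $\kappa>0$, then $\rho^2R^2/(2\sigma^2)\sim\ell/\omega$. Gaussian tail estimates, applied to the two components of $\nu$, give
\begin{equation}\label{eq:probs}
\PP(\mathcal A)=M^{-\frac12-\frac{\theta^2}\omega+o(1)},\qquad
\PP(X^0_h\ge y)\le M^{-\frac12-\frac{\theta^2}\omega+o(1)}+M^{-\frac{(1+\theta)^2}\omega+o(1)} .
\end{equation}
If $\kappa=0$, then $\theta=0$ and $y=R$. In that case $\PP(\mathcal A)\ge cm$ and $\PP(X_h^0\ge y)\le m+e^{-c\ell^2}$.

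\paragraph{Step 5 (separation).}
Let $\mu^i$ be the law of $X^i_h$, and let $\phi(x)=(x-y)_+$. By \eqref{eq:gap} and \eqref{eq:sep}, $\int\phi\,d(\mu^0-\mu^1)\ge c\,\PP(\mathcal A)/\ell$. On the other hand,
\[
|\phi(x)-\phi(x')|\le|x-x'|\,\one\{\max(x,x')\ge y\}.
\]
Apply Cauchy--Schwarz under an optimal coupling, and use $\mu^1([y,\infty))\le\mu^0([y,\infty))$. This gives
\begin{equation}\label{eq:w2low}
W_2^2(\mu^0,\mu^1)\ge\frac{c\,\PP(\mathcal A)^2}{\ell^2\,\PP(X_h^0\ge y)} .
\end{equation}
For $\kappa=0$ the right side is at least $M^{-1/2-o(1)}$. For $\kappa>0$, \eqref{eq:probs} shows that it is at least $M^{-\max(e_1,e_2)-o(1)}$, where
\[
e_1=\frac12+\frac{\theta^2}\omega,\qquad e_2=1+\frac{2\theta^2-(1+\theta)^2}\omega .
\]
There are three cases.
\begin{itemize}
\item If $\omega\le2$, then $\theta=0$ and $e_2\le e_1=1/2$.
\item If $2\le\omega\le6$, then $\theta=(\omega-2)/4$ and $e_1=e_2=(\omega+2)^2/(16\omega)$.
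\item If $\omega\ge6$, then $\theta=1$ and $e_1\le e_2=1-2/\omega$.
\end{itemize}
In each case $\max(e_1,e_2)=\beta$.

Every forecast satisfies $\sum_iW_2^2(\widehat\mu_h,\mu^i)\ge W_2^2(\mu^0,\mu^1)/2$. Integrating against $P_0\wedge P_1$ shows that one of its two risks is at least $W_2^2(\mu^0,\mu^1)/8$.

For $d>1$, add $d-1$ independent coordinates with potential $U_0$ and initial law $\pi_0$. The pairs remain in $\mathcal C$ by (F5), the bound of Step 2 is unchanged, and the separation follows by projection.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:compact}]
Use the one-dimensional construction with $\kappa=0$. Choose $0<a<\Lambda\min\{1/6,\varepsilon/4\}$ and put $Y=\tanh(aX)$. At $u=\tanh(ax)$, It\^o's formula gives the coefficients
\[
b_i(u)=-a(1-u^2)\bigl(U_i'(x)+2au\bigr),\qquad \varsigma(u)=\sqrt2\,a(1-u^2).
\]
They are Lipschitz uniformly in $M$, because $U_i'$ and $U_i''$ are bounded and $dx/du=1/(a(1-u^2))$. The stationary density of $Y$ is proportional to $e^{-U_i(x)}\cosh^2(ax)$. Its $j$th derivative in $u$ is $O(e^{(2a(j+1)-\Lambda)|x|})$, which is uniformly bounded for $j\le2$.

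The spectral gap, condition (A4) and Step 2 are invariant under this bijection. Repeat Step 5 with $\phi(u)=(u-\tanh(aR))_+$. By \eqref{eq:sep}, the difference of its values on $\mathcal A$ is at least $ce^{-2aR}/\ell$. So \eqref{eq:w2low} holds with the extra factor $e^{-4aR}=M^{-4a/\Lambda+o(1)}$, and $4a/\Lambda<\varepsilon$.
\end{proof}

\section{Forecast Error in $W_2$}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:transport}]
The pair $(\theta,2)$ is admissible if $\theta=0$ or $0<\theta<\omega/(\omega+2)=\tanh(\kappa h)$. Choose such a $\theta$ with $1+\theta>\lambda$, and let $\epsilon=\|q'-q_h\|_2\in(0,1]$. Lemma~\ref{lem:change} with $f=q'-q_h$ verifies the hypothesis of Lemma~\ref{lem:dual} with $\delta^2=C\epsilon^{1+\theta}$. By Cauchy--Schwarz and (F2), the tail term there is at most $Ce^{-cs}$. Taking $s=C\log(e/\epsilon)$ gives $W_2^2\le C\epsilon^{1+\theta}\log(e/\epsilon)\le C\epsilon^\lambda$.

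For sharpness, use $U_0$ and $\nu_B$ from Appendix~\ref{app:lower}, neither of which depends on $M$. Extra coordinates are added as before. Let $y\to\infty$ and put
\[
m=2\PP(\xi\ge y-B-C_0)=e^{-(1+o(1))y^2/(2\sigma^2)},\qquad
q'\pi_0=(1-m)\mu_h+m\operatorname{Unif}[y+1,y+2].
\]
By \eqref{eq:ou}, $\mu_h([y,\infty))\le m/2$. Every coupling must therefore carry mass at least $m/2$ across $[y,y+1]$, so $W_2^2\ge m/2$. Since $\kappa\sigma^2=1-\rho^2$,
\[
\|q'-q_h\|_2\le m\bigl(Q+Ce^{U_0(y+2)/2}\bigr)=m^{(1+\rho^2)/2+o(1)} .
\]
Finally, $2/(1+\rho^2)=1+\tanh(\kappa h)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The forecast is supported in $\{|x|\le D\}$, and $\mu_h$ has bounded second moment by (F2). The loss is thus always at most $CD^2$, and the exceptional event of Lemma~\ref{lem:kde} contributes a negligible amount. Fix training data for which \eqref{eq:omega} and \eqref{eq:drift} hold. Expectations below refer to a fresh solution $X$ of \eqref{eq:sde} with $X_0\sim\nu$. Fix $0<\beta'<\beta$ and a test function $\phi$. All bounds are uniform in $\phi$.

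\paragraph{Step 1 (change of measure).}
Let $u=(\widehat b+\nabla V)\one_\Omega$ and $\tau=\inf\{t\ge0:X_t\notin\Omega\}$. By Lemma~\ref{lem:kde}, $\sup|u|\le\ell^C(N/2)^{-\zeta/2}\le1/\ell$. Put
\[
Z_t=\exp\Bigl(\frac1{\sqrt2}\int_0^tu(X_s)\cdot dW_s-\frac14\int_0^t|u(X_s)|^2ds\Bigr).
\]
Girsanov's theorem gives
\begin{equation}\label{eq:girsanov}
\int\phi\,d\widehat\mu_h=\frac{\E[Z_h\phi(X_h)]-\E[Z_h\phi(X_h)\one_{\tau\le h}]}{1-\E[Z_h\one_{\tau\le h}]},
\end{equation}
provided the denominator is positive, which Step 3 confirms. We have $\E Z_t^4\le C$ for $t\le h$, and the exponential martingale inequality gives $\PP(\sup_{t\le h}Z_t>2)\le e^{-c\ell^2}$. Hence, for $F\ge0$ with $\E F^2\le C$,
\begin{equation}\label{eq:dropZ}
\E[Z_tF]\le2\,\E F+\text{negligible}.
\end{equation}
This applies whenever $F\le|\phi(X_h)|$, since $\E\phi(X_h)^2\le\E|X_h|^2\le C$.

\paragraph{Step 2 (drift error).}
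The process $\K^{h-t}\phi(X_t)$ is a bounded martingale with mean zero and differential $\sqrt2\,\nabla\K^{h-t}\phi(X_t)\cdot dW_t$. Its covariation with $Z$ gives
\[
\E[Z_h\phi(X_h)]=\int_0^h\E\bigl[Z_t\,u(X_t)\cdot\nabla\K^{h-t}\phi(X_t)\bigr]dt .
\]
By (F2), \eqref{eq:dropZ} and the Markov property, the absolute value of this is at most
\[
C\int_0^h\E\bigl[|u(X_t)|\,|\nabla\phi(X_h)|\bigr]dt+\text{negligible}.
\]
Partition $\Omega$ into the $O(\ell)$ sets $A_j=\{x\in\Omega:2^j\le M\ps(x)<2^{j+1}\}$, where $1\le2^j\le CM$. On $A_j$ we have $|u|\le\ell^C2^{-j\zeta/2}$, and $\pi(A_j)\le CD^d2^j/M$. By \eqref{eq:rare1}, up to a negligible term,
\begin{equation}\label{eq:step2}
|\E[Z_h\phi(X_h)]|\le\ell^C\sum_j2^{-j\zeta/2}\Bigl(\frac{2^j}M\Bigr)^{\beta'/2}[\phi]\le\ell^{C}M^{-\min\{\beta',\zeta\}/2}[\phi].
\end{equation}

\paragraph{Step 3 (killed paths).}
Let $A=\{|x|\ge D/2\}\cup\{\ps\le6N/M\}$. By (F2),
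\[
\pi(A)\le Ce^{-cD}+CD^dN/M=M^{-1+o(1)}.
\]
Recall that $|\nabla V|\le3LD$ on $\{|x|\le D\}$. By \eqref{eq:omega} and $6/e>2$, the closed ball of radius $\varrho=1/(3LD)$ around any point outside $A$ lies in $\Omega$.

Put $n=\lceil\ell^8\rceil$ and $t_k=kh/n$. Inside such a ball, the drift moves $X$ by at most $3LDh/n\le\varrho/2$ in time $h/n$. Starting from its centre, the probability of leaving the ball within that time is thus at most $Ce^{-c\varrho^2n}\le Ce^{-c\ell^4}$. By the Markov property and a union bound, outside a negligible event,
\[
\one_{\tau\le h}\le\sum_{k=0}^{n}\one_A(X_{t_k}).
\]
Since $\PP(X_t\in A)\le Q\pi(A)^{1/2}$, \eqref{eq:dropZ} shows that the denominator in \eqref{eq:girsanov} is at least $1/2$. By \eqref{eq:dropZ} and \eqref{eq:rare2},
\begin{equation}\label{eq:step3}
\E\bigl[Z_h|\phi(X_h)|\one_{\tau\le h}\bigr]\le M^{-\beta'/2+o(1)}[\phi]+M^{-\beta'+o(1)} .
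\end{equation}

\paragraph{Step 4 ($W_2$ bound).}
By \eqref{eq:girsanov}, \eqref{eq:step2} and \eqref{eq:step3}, every test function satisfies $\int\phi\,d\widehat\mu_h\le\delta[\phi]+\delta^2$ with $\delta^2=M^{-\min\{\beta',\zeta\}+o(1)}$. The law $\widehat\mu_h$ is absolutely continuous by Girsanov's theorem. Apply Lemma~\ref{lem:dual} with $s=D$. The tail term is negligible by (F2), so
\[
W_2^2(\widehat\mu_h,\mu_h)\le M^{-\min\{\beta',\zeta\}+o(1)}
\]
uniformly over $\mathcal C$. Since $\beta'<\beta$ was arbitrary, the theorem follows.
\end{proof}

\end{document}
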